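# Finite Neural Networks and Laplace's Equation: Rigidity for Any Depth and Any Smooth Activation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a harmonic function whose boundary values are a neural network is itself exactly a finite network. We allow any depth and a freely chosen smooth real activation in every neuron. We first show that, for any polynomial PDE, the elliptic solutions computed by such networks with $N$ neurons satisfy algebraic ordinary differential equations of order $O(N^2)$ which depend neither on the weights nor on the activations. For Laplace's equation the order $N^2$ is optimal. In the plane, a holomorphic function whose real part is such a network is implicitly defined by iterated integrals of algebraic forms. If it satisfies a linear differential equation with rational coefficients, the Galois group of its minimal equation has a nilpotent Lie algebra. As a consequence, when the Dirichlet data on a half-space are a non-affine shallow tanh, logistic, softplus, SiLU, Gaussian, erf, GELU or ELU network, no solution of polynomial growth agrees with a finite smooth network on any open set.

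**Keywords:** Elliptic partial differential equations, Laplace's equation, Deep Neural Networks, Kolmogorov–Arnold Networks, Hilbert's thirteenth problem, Differential Galois theory

## 1. Introduction

A neural PDE solver asks one network to do two things: fit the boundary data and satisfy the equation. Vaishampayan [16] asked whether a network which can do the first can do both, and tested this on Laplace's equation in the half-plane with boundary values $\mathrm{ReLU}^2(x)$. The solution found there,

$$u_2(x,y)=\Big(\frac1\pi\arctan\frac xy+\frac12\Big)(x^2-y^2)-\frac{xy}{\pi}\log(x^2+y^2),$$

is not in the Barron space of shallow $\mathrm{ReLU}^2$ networks. Other powers are treated in [17]. For ReLU data, Wojtowytsch [20] also excludes deeper ReLU networks with bounded coefficients.

These obstructions concern a fixed activation, and they come from a singularity at the boundary. Indeed, the formula for $u_2$ is itself a small deep network with activations $\arctan t$, $\log t$, $t^2$ and $1/t$. E and Wojtowytsch [6] raised the possibility that solutions simply need deeper networks than their data, and Kolmogorov–Arnold networks [10] learn their activations as well as their weights. This leads to the question *"If the boundary values are a finite network, is the solution a finite network once we may choose its depth and all of its activations?"*

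For continuous activations the answer is yes on compact sets, by Kolmogorov's superposition theorem [9]. We show that for smooth or piecewise smooth activations it is no. The reason is that ellipticity removes almost all of the freedom in the activations.

- Theorem 1 shows that for elliptic solutions of a polynomial PDE, linear or not, $N$ arbitrary activations are worth only $O(N^2)$ real parameters.
- Theorem 2 shows that the planar harmonic functions which remain have a nilpotent structure, like the logarithm and the dilogarithm.
- Theorem 3 decides the question on half-spaces of any dimension, for solutions of polynomial growth and shallow boundary data with the common activations. The answer is yes for $\mathrm{ReLU}^\alpha$, $\sin$ and $\arctan$. It is no for every non-affine network with one of the eight activations in the abstract, even on an arbitrarily small interior ball.

The classical way to exclude smooth superpositions, due to Hilbert and Ostrowski [11], is to count derivatives and conclude that a network satisfies some algebraic PDE. See [19] for a survey and [7, 14] for neural networks. This says nothing about harmonic functions, which already satisfy one. Moreover, every solution in Theorem 3 *is* a shallow network with complex weights and holomorphic activations, so a proof must use that the network is real.

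The closest earlier results we know treat one architecture or one activation. Beloshapka [2] showed that the harmonic functions of the form $c(a(x)+b(y))$ make up a seven-dimensional family. Bianconi [3] showed that a holomorphic function whose real and imaginary parts are definable from the real exponential is algebraic.

Our proofs borrow several ideas. We linearize with Kähler differentials, as in Johnson [8] and Ax [1]. The counting in Lemma 2 adapts Bol's bound on the rank of a web [13], and the commutator argument in Lemma 4 is a Lie algebra version of one for subdirect products of groups [4]. Lemma 5 is the classical argument behind Hölder's theorem on the Gamma function [15].

## 2. Networks with Arbitrary Activation Functions

A *network of size $N\ge1$* on a non-empty open set $U\subseteq\mathbb R^n$ consists of real functions $p_j,s_j,u\in C^\infty(U)$, $1\le j\le N$, such that

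$$p=Ax+Bs+b,\qquad s_j=\sigma_j(p_j),\qquad u=a\cdot x+c\cdot s+c_0, \tag{1}$$

and $\det\big(I-\operatorname{diag}(\sigma_j'(p_j))B\big)\neq0$ on $U$. The $(N+1)(n+N+1)$ entries of $A,B,b,a,c,c_0$ are real and are called the weights. Each $\sigma_j$ is any real $C^\infty$ function on an open set containing $p_j(U)$. We say that the network *computes* $u$. A *network function* is a function which is computed by a network on some non-empty open subset of its domain.

The network is *feed-forward* if $B$ is strictly lower triangular. The determinant is then $1$. This case contains multilayer perceptrons, residual networks and Kolmogorov–Arnold networks of any depth. General $B$ also allows implicit layers.

Feed-forward networks whose activations are only $C^\infty$ on a dense open subset of $\mathbb R$, such as ReLU or splines, also give network functions. To see this, go through the neurons in order. If $p_j$ is constant on the current ball, replace $\sigma_j$ by a constant. Otherwise its range contains an interval, and we shrink the ball so that $p_j$ takes values where $\sigma_j$ is smooth.

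Products and quotients can be computed with the activations $t^2$ and $1/t$. Differentiating (1) expresses $\nabla u$ rationally in the $\sigma_j'(p_j)$. Hence, if $u$ is computed by a network, so is any real linear combination of its derivatives, and so is its restriction to an affine subspace which meets $U$.

### 2.1. Contact Forms

Let $K$ be a field of characteristic zero with commuting derivations $\partial_1,\dots,\partial_n$ and elements $x_1,\dots,x_n$ such that $\partial_lx_{l'}=\delta_{ll'}$. Let $k$ be a subfield on which all $\partial_l$ vanish, and let $\Omega=\Omega_{K/k}$ be the $K$-vector space of Kähler differentials. Elements of $K$ are algebraically independent over $k$ if and only if their differentials are linearly independent.

We write $\iota_l$ for contraction with $\partial_l$. We let $\partial_l$ act on forms as the Lie derivative $\iota_ld+d\iota_l$, so that $\partial_l(a\,db)=(\partial_la)\,db+a\,d(\partial_lb)$. Put

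$$\theta(a)=da-\sum_l(\partial_la)\,dx_l .$$

These forms span the space $\Theta=\bigcap_l\ker\iota_l$ of *contact forms*. The map $\theta$ is a derivation, vanishes on $k(x)$ and commutes with every $\partial_l$. Elements of $K$ are algebraically independent over $k(x)$ if and only if their images under $\theta$ are linearly independent.

A *network in $K$* consists of weights in $k$ and elements $u,p_j,s_{j,r}\in K$, $r\ge0$, where $s_{j,r}$ plays the role of $\sigma_j^{(r)}(p_j)$. We require the two affine relations in (1) with $s_j=s_{j,0}$, and

$$\partial_ls_{j,r}=s_{j,r+1}\partial_lp_j,\qquad \det\big(I-\operatorname{diag}(s_{j,1})B\big)\ne0 .$$

Define $\omega_{j,r}=\theta(s_{j,r})-s_{j,r+1}\theta(p_j)=ds_{j,r}-s_{j,r+1}dp_j$. Then

$$\partial_l\omega_{j,r}=(\partial_lp_j)\,\omega_{j,r+1},\qquad \theta(u)=\sum_{j=1}^Ne_j\,\omega_{j,0}\quad\text{for some }e_j\in K. \tag{2}$$

The first identity is a direct computation. The second follows by solving $\big(I-\operatorname{diag}(s_{j,1})B\big)\theta(s)=(\omega_{j,0})_j$. Thus the linearization of a deep network is a single sum, with one term for each neuron.

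Split the indices with $\nabla p_j\ne0$ into classes $J$ of neurons whose gradients are proportional over $K$. Choose one $p_J$ from each class, and put $\xi_J=\nabla p_J$ and $\eta_J=\sum_{j\in J}e_j\omega_{j,0}$. Let $\eta_0$ be the corresponding sum over the indices with $\nabla p_j=0$. Then $\theta(u)=\eta_0+\sum_J\eta_J$.

## 3. Elliptic Equations and Network Solutions

We consider an equation

$$P\big(x,(\partial^\alpha u)_{|\alpha|\le m}\big)=0, \tag{3}$$

where $m\geq 1$ and $P(x,(Y_\alpha))$ is a real polynomial. A solution is *elliptic* on $U$ if $\sum_{|\alpha|=m}(\partial P/\partial Y_\alpha)\,\xi^\alpha\ne0$ along the solution, at every point of $U$ and for all $\xi\in\mathbb R^n\setminus\{0\}$. Examples are harmonic and biharmonic functions, minimal graphs, and smooth convex solutions of $\det D^2u=1$.

**Theorem 1.** *Let $D=(N+1)\big(n+(m+2)N+1\big)$. For any distinct multi-indices $\alpha_0,\dots,\alpha_D$ there is a non-zero real polynomial $Q$ such that*

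$$Q\big(x,\partial^{\alpha_0}u,\dots,\partial^{\alpha_D}u\big)=0\quad\text{on }U$$

*whenever $u$ is an elliptic solution of (3) on an open set $U$ and is computed there by a network of size $N$. The polynomial $Q$ does not depend on $U$, the weights or the activations.*

In particular, all these solutions satisfy a common algebraic ODE of order at most $D$ in each variable. Ellipticity is needed: the single neuron $\sigma(x+y)$ solves the wave equation for every $\sigma$.

### 3.1. The Linearized Equation

**Lemma 1.** *Let $H\in K[t_1,\dots,t_n]$ be homogeneous of degree $r$, and let $\xi\in K^n\setminus\{0\}$. Suppose that $(X\cdot\partial_t)^aH=0$ for all $X\in K^n$ with $X\cdot\xi=0$. Suppose also that $Q(\partial_t)H=0$ for a homogeneous polynomial $Q$ of degree $b$ with $Q(\xi)\ne0$. If $r\ge a+b-1$, then $H=0$.*

*Proof.* Take linear coordinates $(\tau,t')$ with $\tau=\xi\cdot t$. The first assumption says that $H$ has degree less than $a$ in $t'$. If $H\neq0$, then $H=\tau^\mu G(t')+O(\tau^{\mu+1})$ with $G\ne0$ and $\mu\ge r-a+1\ge b$. The coefficient of $\tau^{\mu-b}$ in $Q(\partial_t)H$ is then $Q(\xi)\frac{\mu!}{(\mu-b)!}G\neq0$, a contradiction. □

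**Lemma 2.** *Consider a network in $K$ and an operator $\mathcal L=\sum_{|\alpha|\le m}a_\alpha\partial^\alpha$ with coefficients in $K$ and symbol $\mathcal L_m(\xi)=\sum_{|\alpha|=m}a_\alpha\xi^\alpha$. Assume that $\mathcal L\theta(u)=0$ and that $\mathcal L_m(\xi_J)\ne0$ for all $J$. Put $R=(m+1)(N+1)$. Then $\eta_0$, the $\eta_J$ and all their derivatives lie in*

$$E=\operatorname{span}_K\{\omega_{j,r}:1\le j\le N,\ 0\le r<R\}.$$

*Proof.* For $\eta_0$ this is clear from (2). Let $\lambda$ be any $K$-linear functional on $\Omega$ which vanishes on $E$. For $a\in K$ and $\eta\in\Omega$ define power series in $K[[t_1,\dots,t_n]]$ by

$$Ta=\sum_\alpha\partial^\alpha a\,\frac{t^\alpha}{\alpha!},\qquad T\eta=\sum_\alpha\lambda(\partial^\alpha\eta)\,\frac{t^\alpha}{\alpha!}.$$

It suffices to show that $T\eta_J=0$ for all $J$. We have $T(a\eta)=Ta\,T\eta$ and $T\partial_l\eta=\partial_{t_l}T\eta$. Comparing terms of lowest degree gives the following rule.

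(∗) If $\mathcal M$ is a differential operator over $K$ with principal symbol $M$, and $T\mathcal M\eta=0$, then $M(\partial_t)$ annihilates the lowest homogeneous part of $T\eta$.

Let $X\cdot\xi_J=0$ and $\partial_X=\sum_lX_l\partial_l$. By (2), $\partial_X$ annihilates the forms $\omega_{j,r}$ with $j\in J$, so it preserves the $K$-span of any set of them. If $\eta$ lies in the span of $a$ of these forms, then $\eta,\partial_X\eta,\dots,\partial_X^a\eta$ are linearly dependent. By (∗), $(X\cdot\partial_t)^a$ annihilates the lowest part of $T\eta$. This applies to $\eta_J$ with $a=|J|$, and to $\mathcal L\eta_J$ with $a=(m+1)|J|$.

By (2), $T\eta_J$ vanishes to order at least $R$. So $y_J=T\mathcal L\eta_J$ vanishes to order at least $R-m$. Also $\sum_Jy_J=0$, because $\mathcal L\theta(u)=0$ and $T\mathcal L\eta_0=0$.

Suppose that some $y_J$ is non-zero. Let $r$ be the least order of vanishing among the $y_J$, and let $H_J$ be the part of $y_J$ of degree $r$. Fix $J$ with $H_J\ne0$. For each class $I\ne J$ choose $X_I$ with $X_I\cdot\xi_I=0$ and $X_I\cdot\xi_J\ne0$. The operator

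$$\prod_{I\ne J}(X_I\cdot\partial_t)^{(m+1)|I|}$$

annihilates every $H_I$ with $I\ne J$, hence also $H_J$. Its symbol does not vanish at $\xi_J$. Lemma 1 applies with $a+b\le(m+1)N\le R-m\le r$ and gives $H_J=0$, a contradiction.

So all $y_J$ vanish. If $T\eta_J\neq0$, then by (∗) its lowest part is annihilated by $\mathcal L_m(\partial_t)$. This contradicts Lemma 1, now with $a+b=|J|+m\le R$. □

### 3.2. Proof of Theorem 1

Let $\nu$ range over all networks of size $N$ which compute an elliptic solution on their domain $U_\nu$. Put $\mathcal A=\prod_\nu C^\infty(U_\nu)$. The coordinates, the weights, and the functions $u$, $p_j$ and $\sigma_j^{(r)}(p_j)$ define elements of this differential ring.

Suppose that no $Q$ exists. Then the elements $Q(x,\partial^{\alpha_0}u,\dots,\partial^{\alpha_D}u)$ with $Q\ne0$ form a multiplicative subset of $\mathcal A$ which does not contain $0$. Some prime ideal avoids this set, and hence so does some minimal prime $\mathfrak p$. Since $\mathcal A$ is reduced, $a\in\mathfrak p$ if and only if $ab=0$ for some $b\notin\mathfrak p$.

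If $ab=0$, then $(\partial_la)b^2=0$. So $\mathfrak p$ is closed under differentiation, and the fraction field $K$ of $\mathcal A/\mathfrak p$ is a differential field. Let $k\subset K$ be generated over $\mathbb R$ by the weights. The determinant in the definition of a network is a unit of $\mathcal A$, so we obtain a network in $K$.

Applying $\theta$ to (3) gives $\mathcal L\theta(u)=0$ with $\mathcal L=\sum_\alpha(\partial P/\partial Y_\alpha)\partial^\alpha$. If $\mathcal L_m(\nabla p_j)\in\mathfrak p$, then $b\,\mathcal L_m(\nabla p_j)=0$ for some $b\notin\mathfrak p$. Ellipticity gives $b\nabla p_j=0$ at every point, so $\nabla p_j=0$ in $K$. Hence Lemma 2 applies.

It shows that the forms $\theta(\partial^\alpha u)$ span a space of dimension at most $NR$. The field generated over $k$ by $x$ and all $\partial^\alpha u$ therefore has transcendence degree at most

$$(N+1)(n+N+1)+n+NR=n+D$$

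over $\mathbb R$. By the choice of $\mathfrak p$, it contains $n+D+1$ algebraically independent elements. This is a contradiction. □

### 3.3. Sharpness

For Laplace's equation in any fixed dimension $n\ge2$, the order $N^2$ cannot be improved. Put $z=x_1+ix_2$. Following Paterson and Stockmeyer [12], write a polynomial of degree less than $q^2$ as

$$\sum_{j<q}z^{qj}\sum_{r<q}a_{jr}z^r.$$

This takes $O(q)$ multiplications of non-constant terms, so its real part $u$ is computed by $O(q)$ neurons. At any point, the $q^2$ derivatives $\partial_1^ru$, $r<q^2$, can be given arbitrary values. They therefore satisfy no common polynomial relation.

## 4. Laplace's Equation in the Plane

Let $z=x+iy$, and let $u=\operatorname{Re}f$ with $f$ holomorphic. We have $f'=\partial_xu-i\partial_yu$. So if $u$ is a network function, Theorem 1 shows that $f$ is *differentially algebraic*: its derivatives are algebraically dependent over $\mathbb C(z)$. For example, $\operatorname{Re}\Gamma$ is not a network function, by Hölder's theorem [15].

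Most special functions are differentially algebraic, so we need a finer obstruction. For a Lie algebra $\mathfrak g$ put $\mathfrak g_1=\mathfrak g$ and $\mathfrak g_{r+1}=[\mathfrak g,\mathfrak g_r]$. It is nilpotent of class at most $N$ if $\mathfrak g_{N+1}=0$.

**Theorem 2.** *Let $f$ be holomorphic on a disk, and let $\operatorname{Re}f$ be computed there by a network of size $N$. Put $L_0=\mathbb C(z,f,f',\dots)$.*

*(a) Suppose that $g\in L_0\setminus\{0\}$ satisfies a homogeneous linear differential equation over $\mathbb C(z)$. Let $G$ be the differential Galois group of the equation of least order which it satisfies. Then $\operatorname{Lie}G$ is nilpotent of class at most $N$.*

*(b) On a smaller disk, $L_0$ lies in a finitely generated field $L$ of meromorphic functions, closed under $d/dz$, with the following property. The forms in $\Omega_{L/\mathbb C}$ which vanish on $d/dz$ have a basis $\alpha_1,\dots,\alpha_q$ satisfying the Maurer–Cartan equations of a complex Lie algebra which is nilpotent of class at most $N$.*

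Part (b) has a concrete meaning. The field $L$ is the function field of a variety of dimension $q+1$. The graph of $f$ lifts to a curve in this variety on which all $\alpha_j$ vanish. Representing the Lie algebra faithfully by strictly triangular matrices turns the $\alpha_j$ into a flat connection. Its fundamental matrix is a finite sum of iterated integrals of the $\alpha_j$ [5], and the curve is locally a level set of this matrix. In this sense $f$ is implicitly defined by iterated integrals of algebraic forms.

### 4.1. A Lie Algebra Attached to the Network

We may assume that the disk contains $0$. Replacing each smooth function by its Taylor series at $0$ gives a network in $\mathbb C((x))((y))$, a field whose constants are $\mathbb C$. No information about $f$ is lost.

By repeatedly adjoining Picard–Vessiot extensions [18, Appendix D], we enlarge this field to a field $K$ with constants $\mathbb C$ in which every integrable system $\partial_lY=A_lY$ has an invertible matrix solution. We use Section 2.1 with $k=\mathbb C$ and put

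$$W=\{\alpha\in\Theta:\partial_1\alpha=\partial_2\alpha=0\}.$$

Call a $K$-subspace of $\Omega$ *stable* if $\partial_1$ and $\partial_2$ preserve it. We use two facts.

- **(W1)** Elements of $W$ which are independent over $\mathbb C$ are independent over $K$. To see this, differentiate a shortest relation with one coefficient equal to $1$. In particular, $W\cap KS=S$ for every $\mathbb C$-subspace $S\subseteq W$.
- **(W2)** Every finite-dimensional stable subspace of $\Theta$ has a basis in $W$, by the choice of $K$.

For non-constant $p\in K$ put

$$X_p=(\partial_2p)\partial_1-(\partial_1p)\partial_2,\qquad F_p=\{a\in K:X_pa=0\},$$

$$\Omega_p=K\,dF_p,\qquad W_p=W\cap\Omega_p .$$

We think of $F_p$ as the field of functions of $p$. For $a\in F_z$ we write $a'=\partial_1a$, so that $\theta(a)=da-a'dz$.

**Lemma 3.**

*(a) $dW\subseteq\Lambda^2_{\mathbb C}W$.*

*(b) If $\alpha=\sum c_j\,da_j\in W$ with algebraically independent $a_j\in F_p$, then all $c_j$ lie in $F_p$. Moreover, $dW_p\subseteq\Lambda^2_{\mathbb C}W_p$.*

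*(c) If $X_pz\ne0$, then $W_p\cap W_z=0$.*

*Proof.* (a) Let $\alpha\in W$ and $\beta=d\alpha$. Then $\partial_l\beta=0$ and $\iota_l\beta=\partial_l\alpha-d\iota_l\alpha=0$. The *support* of $\beta$ is the space of contractions $\iota_\lambda\beta$ with $K$-linear functionals $\lambda$ on $\Omega$. It is finite-dimensional, and it is the smallest subspace whose exterior square contains $\beta$.

The support lies in $\Theta$ because $\iota_l\beta=0$. It is stable because $\partial_l(\iota_\lambda\beta)=\iota_{\lambda'}\beta$ for the $K$-linear functional $\lambda'=\partial_l\circ\lambda-\lambda\circ\partial_l$. By (W2) it has a basis in $W$. Since $\partial_l\beta=0$, the coefficients of $\beta$ in this basis are constant.

(b) We have $0=\iota_{X_p}d\alpha=\sum(X_pc_j)\,da_j$, so $c_j\in F_p$. Every $\alpha\in W_p$ can be written in this way. Hence the support of $d\alpha$ lies in $\Omega_p$, and the basis found in (a) lies in $W_p$.

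(c) The derivation $X=X_p/(X_pz)$ agrees with $\partial_1$ on $F_z$, and its field of constants in $K$ is $F_p$. Elements of $F_z$ which are linearly independent over $\mathbb C$ have a non-zero Wronskian with respect to $X$. They are therefore independent over $F_p$. So $F_z$ and $F_p$ are linearly disjoint over $\mathbb C$. Their transcendence bases are then jointly algebraically independent, which gives $\Omega_z\cap\Omega_p=0$. □

Let $\mathfrak g=\operatorname{Hom}_{\mathbb C}(W,\mathbb C)$, with the bracket defined by $\alpha([\xi,\xi'])=-d\alpha(\xi,\xi')$. This makes sense by Lemma 3(a) and (W1), and $d^2=0$ gives the Jacobi identity. By Lemma 3(b), each annihilator $W_p^\perp$ is an ideal of $\mathfrak g$.

For a differential field $L$ with $\mathbb C(z)\subseteq L\subseteq F_z$, put $S(L)=W\cap K\theta(L)$. This is a subspace of $W_z$.

**Lemma 4.** *The field $L_0$ is finitely generated, and every element of $S(L_0)$ vanishes on $\mathfrak g_{N+1}$.*

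*Proof.* The series $p_J$ are real, so $(\partial_1p_J)^2+(\partial_2p_J)^2\ne0$. Lemma 2 therefore applies with $\mathcal L=\Delta$. It shows that $\eta_J$ and its derivatives span a finite-dimensional stable subspace of $\Theta\cap\Omega_{p_J}$. By (W2), $\eta_J\in KW_{p_J}$. Also $\eta_0=0$, since $\nabla p_j=0$ forces $p_j,s_j\in\mathbb C$.

The derivatives of $f$ and $\bar f$ of positive order are linear combinations of derivatives of $u$. So $\theta(f)$ and $\theta(\bar f)$ also generate finite-dimensional stable subspaces. For $f$, this means that some $f^{(r)}$ is algebraic over $\mathbb C(z,f,\dots,f^{(r-1)})$. Differentiating its minimal polynomial shows that $L_0=\mathbb C(z,f,\dots,f^{(r)})$. For $\bar f$, it gives $\theta(\bar f)\in KW_{\bar z}$. Hence

$$\theta(f)=2\theta(u)-\theta(\bar f)\in KV,\qquad V=W_{\bar z}+\sum_JW_{p_J}.$$

Since $KV$ is stable, it contains $\theta(L_0)$. By (W1), $S(L_0)\subseteq W_z\cap V$.

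Let $\mathfrak a_0=W_z^\perp$, and let $\mathfrak a_1,\dots,\mathfrak a_M$ be the annihilators of the $M\le N+1$ summands of $V$. We have $X_pz=\partial_2p-i\partial_1p\ne0$ for $p=\bar z$ and for each of the real series $p_J$. By Lemma 3(c), $\mathfrak a_0+\mathfrak a_j=\mathfrak g$ for $1\le j\le M$.

Now take any commutator $[\xi_1,[\xi_2,\dots,\xi_M]]$. Modulo the ideal $\mathfrak a_0$, we may replace each $\xi_j$ by an element of $\mathfrak a_j$. The new commutator lies in all of the ideals $\mathfrak a_1,\dots,\mathfrak a_M$. Thus

$$\mathfrak g_{N+1}\subseteq\mathfrak g_M\subseteq\mathfrak a_0+(\mathfrak a_1\cap\dots\cap\mathfrak a_M).$$

Every element of $W_z\cap V$ vanishes on the right-hand side. □

### 4.2. Proof of Theorem 2

(a) Write the equation as a companion system $Y'=CY$ over $\mathbb C(z)$. Choose an invertible solution of $\partial_1Y=CY$, $\partial_2Y=iCY$ in $K$ whose first column is $(g,g',\dots)^T$. Then $\mathbb C(z)(Y)$ is a Picard–Vessiot field, and $G$ acts on $Y$ by right multiplication. Consider the matrix of forms

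$$\Xi=Y^{-1}\theta(Y)=Y^{-1}(dY-CY\,dz).$$

Since $\theta(C)=0$, we have $\partial_l\Xi=0$, so the entries of $\Xi$ lie in $W$. A direct computation gives $d\Xi+\Xi\wedge\Xi=0$. Therefore $\rho(\xi)=\Xi(\xi)$ is a matrix representation of $\mathfrak g$. The entries of the first column of $\Xi$ lie in $S(L_0)$. By Lemma 4, $\rho(\mathfrak g_{N+1})$ annihilates the first basis vector $\mathbf e_1$.

For each $M\in\operatorname{Lie}G$ there is a derivation of $\mathbb C(z)(Y)$ over $\mathbb C(z)$ which sends $Y$ to $YM$ [18, Theorem 1.27]. Extend it to $K$. Contracting $\Xi$ with it gives $M$. So every $\mathbb C$-linear relation among the entries of $\Xi$ also holds for $M$, and hence $M\in\rho(\mathfrak g)$.

It follows that $(\operatorname{Lie}G)_{N+1}$ annihilates $\mathbf e_1$. Its common kernel is $G$-invariant. The orbit $G\mathbf e_1$ spans the whole space, because the equation has least order. Thus $(\operatorname{Lie}G)_{N+1}=0$.

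(b) Let $L$ be a differential field between $\mathbb C(z)$ and $F_z$ which is finitely generated as a field. Let $a_1,\dots,a_q$ be a transcendence basis over $\mathbb C(z)$, and put $\theta_l=\theta(a_l)$. By (W2), the space $K\theta(L)$ has a basis

$$\alpha_j=\sum_ly_{jl}\theta_l\in S(L).$$

Lemma 3(b) shows that $y_{jl}\in F_z$. The equations $\partial_1\alpha_j=0$ form a linear differential system over $L$ for the invertible matrix $(y_{jl})$. So $L^+=L(y_{jl})$ is a Picard–Vessiot extension of $L$, and the $\alpha_j$ are defined over $L^+$.

Using $d\theta_l=dz\wedge\partial_1\theta_l$ we find

$$d\alpha_j=\sum_l\theta(y_{jl})\wedge\theta_l+dz\wedge\partial_1\alpha_j=\sum_l\theta(y_{jl})\wedge\theta_l .$$

Thus the support of $d\alpha_j$ lies in $K\theta(L^+)$. Conversely, contracting with functionals dual to the $\theta_l$ shows that each $\theta(y_{jl})$ lies in the sum of this support and $K\theta(L)$. For $S\subseteq W$, let $S'$ be the span of the forms $\alpha([\xi,\cdot\,])$ with $\alpha\in S$ and $\xi\in\mathfrak g$. By (W1), we have shown that

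$$S(L^+)=S(L)+S(L)' .$$

Now put $L_{r+1}=L_r^+$ and $S_0=S(L_0)$. Then $S(L_r)=S_0+S_0'+\dots+S_0^{(r)}$. By Lemma 4, $S_0^{(N)}=0$. Hence $S=S(L_N)=S(L_{N-1})$ satisfies $dS\subseteq\Lambda^2S$, and it vanishes on $\mathfrak g_{N+1}$. Its dual $\mathfrak g/S^\perp$ is therefore a nilpotent Lie algebra of class at most $N$.

A basis of $S(L_{N-1})$ is defined over $L_N$ and spans $K\theta(L_N)$, so $L=L_N$ has the required forms. Finally, Picard–Vessiot extensions are unique up to isomorphism [18, Chapter 1]. Each step from $L_r$ to $L_{r+1}$ can thus be realized by a holomorphic fundamental matrix on a smaller disk. □

### 4.3. Examples

The Airy equation has Galois group $SL_2(\mathbb C)$, so $\operatorname{Re}\mathrm{Ai}(x+iy)$ is not a network function.

On the other hand, "nilpotent" cannot be replaced by "abelian". The dilogarithm has the Heisenberg group as its Galois group. For $y>0$, Kummer's formula [21] gives

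$$\operatorname{Im}\mathrm{Li}_2(z)=-\arg(1-z)\log|z|-\sum_{j=1}^3\int_0^{\phi_j}\log(2\sin t)\,dt,$$

where $\phi_1,\phi_2,\phi_3$ are the angles of the triangle with vertices $0,1,z$. The right-hand side is a feed-forward network.

## 5. Laplace's Equation with Network Boundary Values

Let $n\ge2$, and write points of $\mathbb R^n_+$ as $(x,y)\in\mathbb R^{n-1}\times(0,\infty)$. We study the problem

$$\begin{cases}-\Delta u=0&\text{in }\mathbb R^n_+,\\ \quad\ \ u=g&\text{on }\partial\mathbb R^n_+,\end{cases}\qquad g(x)=\sum_{j=1}^Ma_j\,\sigma(w_j\cdot x+b_j). \tag{4}$$

Solutions are understood to be continuous up to the boundary. We consider two families of activations.

- **(I)** $\tanh t$, the logistic function $\ell(t)=1/(1+e^{-t})$, softplus $\log(1+e^t)$, and SiLU $t\,\ell(t)$.
- **(II)** The Gaussian $e^{-t^2}$, $\operatorname{erf}t$, GELU $\frac t2\big(1+\operatorname{erf}(t/\sqrt2)\big)$, and ELU, which equals $t$ for $t\ge0$ and $e^t-1$ for $t<0$.

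**Theorem 3.** *For each activation below, (4) has a solution of polynomial growth. Let $u$ be any such solution.*

*(a) If $\sigma$ is $\mathrm{ReLU}^\alpha$ with $\alpha>0$, $\sin$ or $\arctan$, then $u$ is computed on all of $\mathbb R^n_+$ by a feed-forward network.*

*(b) If $\sigma$ is in family (I) or (II) and $g$ is not affine, then $u$ is not computed by a network of any size on any non-empty open set.*

### 5.1. Explicit Solutions

For each $\sigma$ we give a function $F$ with $\operatorname{Re}F=\sigma$ on $\mathbb R$. It is holomorphic in the upper half-plane, and continuous with polynomial growth on its closure. Two solutions of polynomial growth differ by a harmonic polynomial, by odd reflection and Liouville's theorem. Hence

$$u(x,y)=\sum_ja_j\operatorname{Re}F(w_j\cdot x+b_j+i|w_j|y)+\text{a harmonic polynomial}. \tag{5}$$

For $\mathrm{ReLU}^\alpha$ we take $F=z^\alpha(1+\frac i\pi\log z)$ if $\alpha$ is an integer, and $F=(1+i\cot\pi\alpha)z^\alpha$ otherwise; compare [16, 17]. For $\sin$ and $\arctan$ we take $-ie^{iz}$ and $i\log(1-iz)$. The real parts are built from arithmetic and the real functions $\exp,\log,\sin,\cos,\arctan$. This proves (a).

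For $\tanh$ we take

$$F_{\tanh}(z)=\frac{2i}{\pi}\,\psi\Big(\frac12-\frac{iz}{\pi}\Big),\qquad\psi=\Gamma'/\Gamma,$$

using the identity $\operatorname{Im}\psi(\frac12+it)=\frac\pi2\tanh\pi t$. For the rest of family (I) we take $F_\ell(z)=\frac12(1+F_{\tanh}(z/2))$, then $\log2+\int_0^zF_\ell$, and $zF_\ell(z)$.

For the Gaussian we take the Faddeeva function

$$\Phi(z)=e^{-z^2}\Big(1+\frac{2i}{\sqrt\pi}\int_0^ze^{t^2}dt\Big),\qquad \Phi'=-2z\Phi+\frac{2i}{\sqrt\pi},$$

which is bounded in the upper half-plane. For erf and GELU we take $F_{\rm erf}=\frac2{\sqrt\pi}\int_0^z\Phi$ and $\frac z2(1+F_{\rm erf}(z/\sqrt2))$.

For ELU we put, for $z\notin(-\infty,0]$,

$$E(z)=\int_{-\infty}^0\frac{e^t}{z-t}\,dt,\qquad E'=E-\frac1z .$$

This function has a logarithmic singularity at $0$ and is bounded at infinity. The real part of $\frac i\pi E$ has boundary values $e^x1_{x<0}$ from above. We define $F$ by $F''=\frac i\pi E$, $F(0)=0$ and $F'(0)=1$.

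### 5.2. Non-Network Solutions

Let $\mathcal H$ be the class of differentially algebraic meromorphic functions on $\mathbb C$ which are holomorphic with polynomial growth in some half-plane $\operatorname{Im}z>c$. It contains the rational functions and is closed under linear combinations, derivatives and translations. Write $\delta_\tau H(z)=H(z+\tau)-H(z)$.

**Lemma 5.** *Let $H\in\mathcal H$ and $\tau_1,\dots,\tau_q\in i(0,\infty)$. If $\delta_{\tau_1}\cdots\delta_{\tau_q}H$ is rational, then $\mathcal MH$ is rational for some non-zero differential operator $\mathcal M$ with constant coefficients.*

*Proof.* Such operators commute with differences, so by induction it suffices to treat $q=1$. Let $\rho=\delta_\tau H$ be rational. Take $r$ minimal such that $H,\dots,H^{(r)}$ are algebraically dependent over $\mathbb C(z)$. Their relations form a principal ideal $(Q)\subset\mathbb C(z)[Y_0,\dots,Y_r]$. Normalize $Q$ so that one monomial of top degree has coefficient $1$.

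The substitution $z\mapsto z+\tau$, $Y_j\mapsto Y_j+\rho^{(j)}(z)$ sends relations to relations. It preserves the degree and this coefficient, so it fixes $Q$. It also commutes with each $\partial/\partial Y_j$. By differentiating $Q$ we obtain a fixed polynomial $\sum c_j(z)Y_j+c(z)$ of degree exactly one.

The $c_j$ are rational and periodic, hence constant. The function $\sum c_jH^{(j)}+c$ lies in $\mathcal H$ and has period $\tau$. It is therefore entire, periodic and of polynomial growth, hence constant. □

*Proof of Theorem 3(b).* Suppose that $u$ is a network function.

**Reduction to the plane.** Group the neurons with $w_j\ne0$ according to the line $\mathbb Rw_j$. Choose a unit vector $e$ on each line and write $w_j=\lambda_je$. For all our activations except ELU, $\sigma(-t)$ equals $\pm\sigma(t)$ plus an affine function. For these we may assume $\lambda_j>0$, after changing $g$ and $u$ by an affine function. We merge identical neurons and discard those with $a_j=0$. With $\zeta_e=e\cdot x+iy$, formula (5) becomes

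$$u=\sum_e\operatorname{Re}f_e(\zeta_e)+\text{a polynomial}.$$

Here a neuron contributes $a_jF(\lambda_jz+b_j)$ to $f_e(z)$ if $\lambda_j>0$, and $a_j\overline{F(\lambda_j\bar z+b_j)}$ if $\lambda_j<0$. Since $g$ is not affine, we can fix an $e$ for which $g_e=\operatorname{Re}f_e|_{\mathbb R}$ is not affine.

The linear forms $\zeta_{e'},\bar\zeta_{e'}$, taken over all the lines, are pairwise non-proportional. For each of them other than $\zeta_e$, choose a complex directional derivative which annihilates it and sends $\zeta_e$ to $1$. Apply all of these derivatives to $2u$, with enough repetitions to remove the polynomial. The result is $h(\zeta_e)$, where $h=f_e^{(r)}$ for some $r\ge2$. Take real parts and restrict to a plane parallel to $e$ and the $y$-axis. By Section 2, $\operatorname{Re}h$ is a network function.

**Family (I).** The function $h$ is a finite sum of terms

$$q(z)\,\psi^{(l)}\big(\tfrac12-i(\mu z+\nu)\big),$$

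with $q$ a polynomial, $\mu>0$ and $\nu\in\mathbb R$. It is differentially algebraic by Theorem 1, so $h\in\mathcal H$. Since $\psi(s+1)-\psi(s)=1/s$, a power of $\delta_{i/\mu}$ makes such a term rational. By Lemma 5, $\mathcal Mh$ is rational for some $\mathcal M\ne0$. Multiplying $\mathcal M$ by its conjugate, we may assume that its coefficients are real.

Taking real parts on $\mathbb R$ shows that $\mathcal Mg_e^{(r)}$ is rational. But $g_e''$ and all its derivatives decay exponentially, so $\mathcal Mg_e^{(r)}=0$. The Fourier transform now gives $g_e''=0$, a contradiction.

**Family (II).** We claim that

$$f_e''=\sum_{j=1}^sq_jh_j+\text{a rational function},\qquad h_j'=P_jh_j+R_j, \tag{6}$$

with the following properties: $s\ge1$, the $q_j$ and $R_j$ are non-zero rational functions, the $P_j$ are distinct non-zero polynomials, and no equation $v'=P_jv+R_j$ has a rational solution.

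For the Gaussian, erf and GELU, take $h_j=\Phi(\kappa(\lambda_jz+b_j))$, where $\kappa=1/\sqrt2$ for GELU and $\kappa=1$ otherwise. The polynomials $P_j=-2\kappa^2\lambda_j(\lambda_jz+b_j)$ are distinct, and each $R_j$ is a non-zero constant. A rational solution could have no poles, and comparing degrees excludes polynomials.

For ELU we have $f_e''=\frac i\pi\sum_j a_j\lambda_j|\lambda_j|E(\lambda_jz+b_j)$. We take one function $\sum_{\lambda_j=\lambda}a_jE(\lambda z+b_j)$ for each value of $\lambda$. Its equation has $P=\lambda$ and $R=-\sum_{\lambda_j=\lambda} a_j\lambda/(\lambda z+b_j)$. Here $R$ has a simple pole, while $v'-\lambda v$ has no simple pole for any rational $v$. This proves the claim.

The logarithmic derivative of a non-zero rational function vanishes at infinity, so it is never a non-zero polynomial. Hence $q_j'+P_jq_j\neq0$, and $h$ also has the form (6), with new non-zero $q_j$. For the same reason, the operator $\frac d{dz}-P_s-q_s'/q_s$ removes $h_s$ from such an expression and leaves the other coefficients non-zero. Repeating this gives $h_1\in\mathbb C(z,h,h',\dots)$.

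The functions $h_1$ and $\varepsilon=\exp\int P_1$ form a basis of solutions of

$$\Big(\frac d{dz}-\frac{R_1'}{R_1}\Big)\Big(\frac d{dz}-P_1\Big)v=0 .$$

Its Galois group $G$ consists of maps $\varepsilon\mapsto\beta\varepsilon$, $h_1\mapsto h_1+\gamma\varepsilon$. These are affine maps of the line $h_1+\mathbb C\varepsilon$. Every $\beta\in\mathbb C^*$ occurs, since $\varepsilon$ is transcendental.

If $G$ contained no non-trivial translation, it would be abelian. It would then fix the unique fixed point of an element with $\beta\ne1$, and this point would be a rational solution of $v'=P_1v+R_1$. So $G$ contains a non-trivial translation, and by conjugation it contains all of them.

Thus $G$ is the full affine group. The orbit of $h_1$ spans the solution space, so the equation has least order for $h_1$. The Lie algebra of the affine group is not nilpotent. This contradicts Theorem 2(a), applied to $h$. □

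### 5.3. Non-Uniqueness and Limits of Networks

The growth condition in Theorem 3(b) cannot be dropped. For Gaussian boundary values, $e^{y^2-x^2}\cos2xy$ is a solution and a network. The bounded solution $\operatorname{Re}\Phi(x+iy)$ is the Voigt function of spectroscopy. Theorem 3 shows that it has no finite formula in terms of arithmetic and smooth real functions of one variable.

The theorem also constrains approximation by a fixed architecture. Let $u$ be as in Theorem 3(b), and suppose that feed-forward networks of a fixed size, with activations in $C^\infty(\mathbb R)$, converge pointwise to $u$ on an open set. Then either their weights are unbounded, or their activations are unbounded in $C^r(I)$ for some $r$ and some compact interval $I$. Otherwise the Arzelà–Ascoli theorem would give a limiting network which computes $u$.

## 6. Conclusion

We asked whether depth and a free choice of smooth activations allow a finite network to solve Laplace's equation exactly when the boundary values are a finite network. For solutions of polynomial growth on the half-space, the closed formulas available for powers of ReLU have no analogue for tanh, GELU and the other activations in Theorem 3(b). The obstruction lies in the interior and comes from ellipticity: the preactivations of a real network vary only in real directions, and none of these is characteristic.

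Our results concern exact representation and do not give approximation rates. We also do not prove a converse to Theorem 2. In particular, we do not know whether the real parts of all higher polylogarithms are network functions.

## References

[1] James Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

[2] Valerii K. Beloshapka. A seven-dimensional family of simple harmonic functions. *Mathematical Notes*, 98, 2015.

[3] Ricardo Bianconi. Undefinability results in o-minimal expansions of the real numbers. *Annals of Pure and Applied Logic*, 134:43–51, 2005.

[4] Martin R. Bridson and Charles F. Miller III. Structure and finiteness properties of subdirect products of groups. *Proceedings of the London Mathematical Society*, 98:631–651, 2009.

[5] Kuo-Tsai Chen. Iterated path integrals. *Bulletin of the American Mathematical Society*, 83:831–879, 1977.

[6] Weinan E and Stephan Wojtowytsch. Some observations on high-dimensional partial differential equations with Barron data. *arXiv preprint arXiv:2012.01484*, 2020.

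[7] Khashayar Filom, Konrad P. Kording, and Roozbeh Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. *arXiv preprint arXiv:2005.08859*, 2020.

[8] Joseph Johnson. Kähler differentials and differential algebra. *Annals of Mathematics*, 89:92–98, 1969.

[9] Andrey N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114:953–956, 1957.

[10] Ziming Liu et al. KAN: Kolmogorov–Arnold networks. *arXiv preprint arXiv:2404.19756*, 2024.

[11] Alexander Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift*, 8:241–298, 1920.

[12] Michael S. Paterson and Larry J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM Journal on Computing*, 2:60–66, 1973.

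[13] Jorge Vitório Pereira and Luc Pirio. An invitation to web geometry. *arXiv preprint arXiv:1107.0595*, 2011.

[14] Moein E. Samadi, Younes Müller, and Andreas Schuppert. Smooth Kolmogorov Arnold networks enabling structural knowledge representation. *arXiv preprint arXiv:2405.11318*, 2024.

[15] Otto Hölder. Über die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen. *Mathematische Annalen*, 28:1–13, 1887.

[16] Malhar Vaishampayan. Shallow neural networks and Laplace's equation on the half-space with Dirichlet boundary data. *Pittsburgh Interdisciplinary Mathematics Review*, 1:59–70, 2024.

[17] Malhar Vaishampayan and Stephan Wojtowytsch. Solving the Poisson equation with Dirichlet data by shallow ReLU$^\alpha$-networks: A regularity and approximation perspective. *arXiv preprint arXiv:2412.07728*, 2024.

[18] Marius van der Put and Michael F. Singer. *Galois Theory of Linear Differential Equations*. Springer, 2003.

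[19] Anatoli G. Vitushkin. On Hilbert's thirteenth problem and related questions. *Russian Mathematical Surveys*, 59(1):11–25, 2004.

[20] Stephan Wojtowytsch. Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method. *arXiv preprint arXiv:2607.25100*, 2026.

[21] Don Zagier. The dilogarithm function. In *Frontiers in Number Theory, Physics, and Geometry II*, pages 3–65. Springer, 2007.
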